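# Sharp Rates for the Rank-Statistic Approximation of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-statistic $f$-divergence of Stein and de Frutos approximates an $f$-divergence from below by a rank histogram of resolution $K$. We determine the exact order of its worst-case error for every convex generator $f$ and every Hölder exponent $\alpha>0$ of the quantile-domain density ratio. The answer is a single formula in the second modulus of smoothness of $f$, with constants independent of $f$. For smooth generators it doubles the known Hölder exponent. It also covers density ratios with zeros, where the squared Hellinger distance has worst-case error at least of order $K^{-1}\log K$, however smooth the ratio is. For a class of generators that includes the Kullback–Leibler, Jensen–Shannon, Hellinger and $\chi^2$ divergences, we show without any regularity assumption that $K$ times the error converges to half a weighted Fisher information. Consistency holds for all absolutely continuous pairs, and the upper bounds and limits carry over to sliced divergences.

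## 1. Introduction

An $f$-divergence compares two probability measures through their density ratio, which is seldom available in practice. On the real line, order information offers a substitute. The rank of a draw from $\mu$ among $K$ draws from $\nu$ is uniform when $\mu=\nu$, so its departure from uniformity measures the mismatch. De Frutos et al. (2024, 2025) developed this idea for total variation. Stein and de Frutos (2026) extended it to general $f$ and obtained an increasing sequence of lower bounds $D^{(K)}_{f,\nu}(\mu)\le D_{f,\nu}(\mu)$.

Their main approximation result (Stein and de Frutos, 2026, Thm. 2.5) concerns the gap $\Delta_K=D_{f,\nu}(\mu)-D^{(K)}_{f,\nu}(\mu)$. It assumes that the quantile-domain density ratio $r$ is continuous on $[0,1]$ and that $f$ is Lipschitz on its range. It then gives $\Delta_K\to0$ and

$$
\Delta_K=\begin{cases}O(K^{-\alpha/2}),& r\in C^{0,\alpha},\ 0<\alpha\le1,\\ O(K^{-1}),& r\in C^2,\ \text{ or } r \text{ Lipschitz and } f\in C^2([0,\infty)).\end{cases}\tag{1}
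$$

To our knowledge, these are the best available rates, and no matching lower bounds are known. The hypotheses exclude unbounded ratios. They also exclude the Kullback–Leibler (KL), Jensen–Shannon (JS) and Hellinger divergences as soon as $r$ has a zero. Both situations already occur for pairs of Gaussians.

Related questions have been studied for deterministic quantizers, where the loss of divergence is quadratic in the mesh size under smoothness assumptions (Poor, 1988; Pardo et al., 1994). For the $\chi^2$-divergence, $\Delta_K$ can be read off from the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1981). For $f=-\log$, we observe that $\Delta_K$ is a centered log-determinant of a Toeplitz operator on the two-sphere. A sharp inequality (Berman, 2012) and a Szegő limit theorem (Rider and Virág, 2007; Berman, 2012) are known for such determinants. Remark 2.7 explains how they relate to our results.

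### 1.1 Contributions

- We prove matching upper and lower bounds for the worst-case gap, for all convex $f$ and all $\alpha>0$ (Theorem 2.3). This is our main result. It contains (1), improves it, and removes the Lipschitz assumption on $f$.
- For the standard smooth divergences and every pair $\mu\ll\nu$, we identify $\lim K\Delta_K$ and give a bound whose constant is optimal for each $K$ (Theorem 2.6). This yields a necessary and sufficient condition for the rate $K^{-1}$.
- We remove all regularity assumptions from consistency (Theorem 2.2) and obtain rates for sliced divergences (Theorem 3.1).

**Notation.** We write $[K]=\{0,\dots,K\}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The quantile function of $\nu$ is $Q_\nu$. The Bernstein polynomials are $b_{n,K}(u)=\binom Kn u^n(1-u)^{K-n}$, and $\pi_{n,K}$ is the Beta law with density $(K+1)b_{n,K}$. An *entropy function* is a convex, lower semicontinuous $f\colon[0,\infty)\to\mathbb R\cup\{+\infty\}$ with $f(1)=0$.

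## 2. One-Dimensional Rank-Based Approximation

Let $\mu\ll\nu$ be probability measures on $\mathbb R$, with $\nu$ atomless. Then $r=\frac{\mathrm d\mu}{\mathrm d\nu}\circ Q_\nu$ is a probability density on $[0,1]$, and every such density arises in this way. The rank of a draw from $\mu$ among $K$ independent draws from $\nu$ equals $n$ with probability $\int b_{n,K}\,r$. The $f$-divergence and its rank-statistic approximation are

$$
D_{f,\nu}(\mu)=\int_0^1f(r(u))\,\mathrm du,\qquad D^{(K)}_{f,\nu}(\mu)=\frac1{K+1}\sum_{n=0}^Kf(c_{n,K}),\qquad c_{n,K}=\int r\,\mathrm d\pi_{n,K}.
$$

We denote their difference by $\Delta_K=\Delta_K(f,r)$, and use the same notation for unnormalized $r$. The gap is nonincreasing in $K$ (Stein and de Frutos, 2026, Thm. 2.3).

Throughout, $U$ is uniform on $[0,1]$ and, given $U$, the variable $A$ has law $\mathrm{Bin}(K,U)$. Then $A$ is uniform on $[K]$, and $U$ has law $\pi_{n,K}$ given $A=n$. Thus $\Delta_K$ is an average of Jensen gaps. We split it over the levels of $r$, as in the classical integral representation of $f$-divergences (Liese and Vajda, 2006).

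**Lemma 2.1 (Level representation).** *Let $J\subset[0,\infty)$ be a closed interval, and let $r\colon[0,1]\to J$ be integrable with $\int r$ in the interior $J^\circ$. Let $f$ be an entropy function that is finite on $J^\circ$, and let the measure $m$ be its second derivative there. Then $\Delta_K(f,r)=\int_{J^\circ}G_K\,\mathrm dm\in[0,\infty]$, where*

$$
G_K(t)=G_K(t;r)=\sum_{n=0}^K\min\Big\{\int_0^1b_{n,K}\,(r-t)_+,\ \int_0^1b_{n,K}\,(t-r)_+\Big\}.
$$

**Theorem 2.2 (Consistency).** *For every entropy function $f$, we have $D^{(K)}_{f,\nu}(\mu)\uparrow D_{f,\nu}(\mu)\in[0,\infty]$.*

*Proof.* Both statements follow from standard arguments, given in Appendix B.1. ∎

### 2.1 Sharp rates on Hölder classes

Fix $J=[t_-,t_+]$ with $0\le t_-<1<t_+<\infty$. For $\alpha>0$, put $k=\lceil\alpha\rceil-1$. Let $\mathcal H^\alpha(H,J)$ be the set of $k$ times differentiable probability densities $r\colon[0,1]\to J$ such that

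$$
\|r^{(j)}\|_\infty\le H\quad(1\le j\le k),\qquad |r^{(k)}(u)-r^{(k)}(v)|\le H|u-v|^{\alpha-k}.\tag{2}
$$

The second modulus of smoothness of $f$ on $J$ is

$$
\omega_f(\delta)=\sup\{f(t-\eta)-2f(t)+f(t+\eta):\ 0\le\eta\le\delta,\ t\pm\eta\in J\}.
$$

We define

$$
\Psi_K(f,\alpha)=\sup_{0<\ell\le1}\int_0^1\frac{\omega_f(\ell^\alpha v^2)}{1+K\ell^2v^2}\,\mathrm dv .\tag{3}
$$

**Theorem 2.3 (Sharp convergence rates).** *Let $\alpha,H>0$. There is $C=C(\alpha,J,H)$ such that, for every entropy function $f$ that is finite on $J$ and every $K\ge1$,*

$$
\sup_{r\in\mathcal H^\alpha(H,J)}\Delta_K(f,r)\le C\,\Psi_K(f,\alpha).
$$

*Conversely, there are $c,H_0>0$, depending only on $\alpha$ and $J$, such that for $H\ge H_0$ and all such $f$ and $K$,*

$$
\sup_{r\in\mathcal H^\alpha(H,J)}\Delta_K(f,r)\ge c\,\Psi_K(f,\alpha).
$$

*Proof.* See Appendix B.2. ∎

A condition on $H$ is needed for the lower bound, since densities in a small Hölder ball stay close to $1$ and do not see all of $f$. In (3), one may think of $\ell$ as the wavelength of an oscillation of $r$, and of $\ell v$ as the distance from a point where $r$ touches an endpoint of $J$.

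**Corollary 2.4.** *Suppose that $\omega_f(\delta)\asymp\delta^p$ on $(0,1]$, where $0<p\le2$, and that $H\ge H_0$. Then, for $K\ge2$,*

$$
\sup_{r\in\mathcal H^\alpha(H,J)}\Delta_K(f,r)\asymp
\begin{cases}
K^{-\min\{\alpha p/2,\,1\}},&p>\frac12,\\
K^{-\alpha/4},&p=\frac12,\ \alpha<4,\\
K^{-1}\log K,&p=\frac12,\ \alpha\ge4,\\
K^{-\min\{\alpha p/2,\ p+1/2\}},&p<\frac12.
\end{cases}
$$

*The upper bounds hold for all $H$ and need only $\omega_f(\delta)=O(\delta^p)$.*

*Proof.* The values $\ell\le K^{-1/2}$ contribute $O(K^{-\alpha p/2})$ to (3). For $N=\ell\sqrt K\ge1$, the integral $\int_0^1v^{2p}(1+N^2v^2)^{-1}\mathrm dv$ has order $N^{-2}$, $N^{-2}\log(1+N)$ or $N^{-1-2p}$, according as $p>\frac12$, $p=\frac12$ or $p<\frac12$. Multiply by $\ell^{\alpha p}$ and maximize over $\ell$. ∎

**Example 2.5 (Standard divergences).** Corollary 2.4 gives the following exact orders.

| Generator | $p$ | Worst-case gap |
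|---|---|---|
| Non-affine $f\in C^2(J)$, such as $\chi^2$, or KL, JS and Hellinger with $t_->0$ | $2$ | $K^{-\min\{\alpha,1\}}$ |
| $\lvert t-1\rvert^p$ with $1\le p\le2$ (total variation is $p=1$) | $p$ | $K^{-\min\{\alpha p/2,1\}}$ |
| KL and JS with $t_-=0$ | $1$ | $K^{-\min\{\alpha/2,1\}}$ |
| Squared Hellinger with $t_-=0$ | $\frac12$ | $K^{-\alpha/4}$ for $\alpha<4$, and $K^{-1}\log K$ for $\alpha\ge4$ |

To recover (1) for $\mu\ne\nu$, let $J$ be the range of $r$. Then $\omega_f(\delta)=O(\delta)$ if $f$ is Lipschitz on $J$, and $\omega_f(\delta)=O(\delta^2)$ if $f\in C^2(J)$. The exponent $\alpha/2$ in (1) is therefore optimal for total variation, but for smooth generators it is only half of the true exponent. The last two rows lie outside the scope of (1).

### 2.2 The exact first-order term

We now consider a fixed pair $\mu\ll\nu$. Let $\mathcal F$ be the class of entropy functions that are finite on $(0,\infty)$ and satisfy

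$$
f''(t)=\gamma+\int_{[0,\infty)}\frac{\mathrm d\vartheta(s)}{(t+s)^2}\in(0,\infty),\qquad t>0,\tag{4}
$$

for some $\gamma\ge0$ and some nonnegative measure $\vartheta$. This class contains:

- the $\chi^2$-divergence, with $\vartheta=0$;
- KL ($\mathrm d\vartheta=\mathrm ds$), reverse KL ($\vartheta=\delta_0$), and their sum, the Jeffreys divergence;
- JS, with $\vartheta$ proportional to Lebesgue measure on $[0,1]$;
- all generators with $f''(t)\propto t^{p-2}$, $0<p<2$, including squared Hellinger, with $\mathrm d\vartheta\propto s^{p-1}\mathrm ds$.

If $r$ has a locally absolutely continuous version on $(0,1)$, we use that version and define the weighted Fisher information

$$
\mathcal I_f(r)=\int_{\{r>0\}}u(1-u)\,f''(r(u))\,r'(u)^2\,\mathrm du .
$$

Otherwise we set $\mathcal I_f(r)=\infty$.

**Theorem 2.6 (Exact constant and converse).** *For every $f\in\mathcal F$ and every probability density $r$ on $[0,1]$,*

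$$
\sup_{K\ge0}\,(K+2)\,\Delta_K(f,r)=\lim_{K\to\infty}K\,\Delta_K(f,r)=\tfrac12\,\mathcal I_f(r)\in[0,\infty].
$$

*For each $K$ and each $f\in\mathcal F$, the constant in $\Delta_K\le\mathcal I_f/(2K+4)$ is optimal.*

*The limit formula also holds for an entropy function $f\in C^2((0,\infty))$ whenever $f''\le F''$ on the positive values of $r$, for some $F\in\mathcal F$ with $\mathcal I_F(r)<\infty$.*

*Proof.* See Appendix B.3. ∎

Hence, for $f\in\mathcal F$, we have $\Delta_K=O(K^{-1})$ if and only if $\mathcal I_f(r)<\infty$, and $\Delta_K=o(K^{-1})$ if and only if $\mu=\nu$. With $F$ quadratic, the last assertion gives the exact constant in the case "$r$ Lipschitz and $f\in C^2$" of (1).

**Remark 2.7 (Toeplitz determinants).** Regard $r$ as a rotation-invariant function on the two-sphere. The numbers $c_{n,K}$ are then the eigenvalues of the Toeplitz operator with symbol $r$ on polynomials of degree at most $K$. For $f=-\log$, the inequality in Theorem 2.6 is the rotation-invariant case of Berman (2012, Thm. 1.1), which builds on Onofri (1982) and Fang (2004). For $f=-\log$ and finite $\mathcal I_f(r)$, the limit is a case of the Szegő theorem (Berman, 2012, Thm. 1.3). We do not claim these cases as new. Theorem 2.6 adds the link to rank statistics, the passage to other generators, and the converse for arbitrary $r$. Theorem 2.3 does not use these results.

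## 3. Sliced Divergences in Higher Dimensions

Let $\mu\ll\nu$ be probability measures on $\mathbb R^d$. Denote by $\mu_s,\nu_s$ their images under $x\mapsto s^\top x$, and by $\sigma$ the uniform law on $\mathbb S^{d-1}$. Assume that $\nu_s$ is atomless for almost every $s$, and let $r_s$ be the corresponding quantile-domain density ratio. The sliced divergences are

$$
\mathbf D^{(K)}_{f,\nu}(\mu)=\int D^{(K)}_{f,\nu_s}(\mu_s)\,\mathrm d\sigma(s),\qquad \mathrm{SD}_{f,\nu}(\mu)=\int D_{f,\nu_s}(\mu_s)\,\mathrm d\sigma(s).
$$

Stein and de Frutos (2026, Thm. 3.2) prove convergence, without a rate, when almost every $r_s$ is continuous on $[0,1]$.

**Theorem 3.1.** *For every entropy function, $\mathbf D^{(K)}_{f,\nu}(\mu)\uparrow\mathrm{SD}_{f,\nu}(\mu)$. Suppose that the limit is finite, and put $\boldsymbol\Delta_K=\mathrm{SD}_{f,\nu}(\mu)-\mathbf D^{(K)}_{f,\nu}(\mu)$.*

1. *If $f$ is finite on $J$ and $r_s\in\mathcal H^\alpha(H,J)$ for almost every $s$, then $\boldsymbol\Delta_K\le C\,\Psi_K(f,\alpha)$, with $C$ as in Theorem 2.3.*
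2. *If $f\in\mathcal F$, then $\sup_K(K+2)\boldsymbol\Delta_K=\lim_KK\boldsymbol\Delta_K=\frac12\int\mathcal I_f(r_s)\,\mathrm d\sigma(s)$.*

*Proof.* Convergence follows from Theorem 2.2 and monotone convergence. The upper bounds follow by integrating Theorems 2.3 and 2.6 over $s$. Here $s\mapsto\mathcal I_f(r_s)$ is measurable because it is a pointwise limit. Fatou's lemma gives the matching bound on $\liminf K\boldsymbol\Delta_K$. ∎

## 4. Gaussian Benchmarks

Stein and de Frutos (2026, App. C.2) study Gaussian scale changes and mean shifts numerically. We can now treat both analytically. Let $\nu=\mathcal N(0,1)$, with distribution function $\Phi$, and let $\varrho=\mathrm d\mu/\mathrm d\nu$. Substituting $u=\Phi(x)$ gives

$$
\mathcal I_f(r)=\int_{\mathbb R}\frac{\Phi(1-\Phi)}{\Phi'}\,f''(\varrho)\,(\varrho')^2\,\mathrm dx,\qquad\text{where}\quad\frac{\Phi(1-\Phi)}{\Phi'}(x)\asymp\frac1{1+|x|}.
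$$

**Scale change.** Let $\mu=\mathcal N(0,v)$ with $v<1$. Then $\varrho$ has Gaussian decay and $\varrho'=-(v^{-1}-1)x\varrho$. For KL, JS and Hellinger, $t^2f''(t)=O(\sqrt t)$ on bounded sets. Hence $0<\mathcal I_f(r)<\infty$ and $\Delta_K\sim\mathcal I_f(r)/(2K)$.

**Mean shift.** Let $\mu=\mathcal N(a,1)$ with $a>0$, so that $\varrho'=a\varrho$. By (4), $t^2f''(t)$ is positive and nondecreasing. Therefore $\mathcal I_f(r)=\infty$ and $K\Delta_K\to\infty$ for every $f\in\mathcal F$.

For KL, the exponent is nevertheless $1$. Take $K$ large and put

$$
x_0=\sqrt{2\log K},\qquad R=\varrho(x_0)=K^{o(1)},\qquad \eta=\mu((x_0,\infty))=K^{-1+o(1)}.
$$

Since $\int(r-R)_+\le\eta$, we have $G_K(t;r)\le G_K(t;r\wedge R)+t\wedge\eta$ for $t\le R$. For $t>R$ we use $G_K(t;r)\le\int(r-t)_+$. Integrating against $\mathrm dt/t$ and applying inequality (16) below to $r\wedge R$, we obtain

$$
\Delta_K\le\frac{\mathcal I_f(r\wedge R)}{2K+4}+\eta\Big(1+\log\frac R\eta\Big)+\int_{\{r>R\}}r\log\frac rR .
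$$

Here $\mathcal I_f(r\wedge R)=O(R)$, and the last term equals $a\int(x-x_0)_+\,\mathrm d\mu=O(\eta)$. Thus $\Delta_K=K^{-1+o(1)}$. The slope of about $-0.65$ reported for this benchmark is therefore pre-asymptotic.

## 5. Conclusions, Future Work, and Limitations

The worst-case error of the rank-statistic approximation over a Hölder class is determined, up to constants, by the second modulus of smoothness of the generator. For generators in $\mathcal F$, the first-order error of each individual pair is a weighted Fisher information.

The constants in Theorem 2.3 are not explicit, and the densities used for its lower bound depend on $K$. Theorem 2.6 does not cover total variation. All results concern the population approximation. Combining them with sharp sampling bounds, in order to choose $K$ from the sample sizes, remains open.

## Appendix A. Well-known results

**Lemma A.1.** *Let $K\ge1$.*

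1. *If $X=\arcsin\sqrt U$ and $Y=\arcsin\sqrt{A/K}$, then $\mathbb P(|X-Y|>s\mid X)\le2e^{-Ks^2}$ for $s\ge0$.*
2. *There is an absolute constant $c_0>0$ such that $b_{n,K}(u)\ge c_0K^{-1/2}$ whenever $u,n/K\in[\frac14,\frac34]$ and $|u-n/K|\le K^{-1/2}$.*
3. *Fix $u\in(0,1)$ and let $V_K\sim\pi_{n,K}$ with $n=\lfloor(K+1)u\rfloor$. Then $\mathbb EV_K=u+O(K^{-1})$, $\operatorname{Var}V_K\le K^{-1}$, and $\sqrt K(V_K-u)\to\mathcal N(0,u(1-u))$ in law. Outside any fixed neighborhood of $u$, the density of $V_K$ is uniformly exponentially small.*
4. *Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\int u(1-u)L_i'L_j'=j(j+1)\delta_{ij}$. For $g\in L^2([0,1])$,*
$$
\mathbb E\operatorname{Var}(g(U)\mid A)=\sum_{j\ge0}(1-\lambda_{j,K})\langle g,L_j\rangle^2,\qquad\lambda_{j,K}=\prod_{i=0}^{j-1}\frac{K-i}{K+i+2}.
$$

*Proof.* Let $\mathrm{kl}$ denote the binary relative entropy. For $u=\sin^2x$ and $v=\sin^2y$ with $x,y\in[0,\frac\pi2]$, Jensen's inequality gives $\mathrm{kl}(v\|u)\ge-2\log\cos(x-y)\ge(x-y)^2$. Item 1 then follows from Chernoff's bound.

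Item 2 follows from Stirling's formula, the bound $\mathrm{kl}(v\|u)\le\frac{(v-u)^2}{u(1-u)}$, and the identity $b_{n,K}(u)=b_{n,K}(n/K)\,e^{-K\,\mathrm{kl}(n/K\|u)}$. This identity also gives the last claim of item 3. The other claims are the Beta moments and the central limit theorem for uniform sample quantiles. Item 4 is due to Derriennic (1981). ∎

## Appendix B. Proofs of theorems

### B.1 Proofs of Lemma 2.1 and Theorem 2.2

Since $b_{n,K}>0$ on $(0,1)$, each $c=c_{n,K}$ lies in $J^\circ$. For $z\in J$, Taylor's formula for convex functions reads

$$
f(z)-f(c)-f'_+(c)(z-c)=\int_{t>c}(z-t)_+\,\mathrm dm(t)+\int_{t\le c}(t-z)_+\,\mathrm dm(t).
$$

At an endpoint of $J$, it follows from lower semicontinuity and monotone convergence. Put $z=r(u)$ and integrate against $\pi_{n,K}$. Since $\int(r-t)_+\,\mathrm d\pi_{n,K}-\int(t-r)_+\,\mathrm d\pi_{n,K}=c-t$, the integral that appears at level $t$ is the smaller of the two. Averaging over $n$ proves Lemma 2.1.

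For continuous $g$, the law of large numbers gives

$$
\mathbb E\big|g(U)-\mathbb E[g(U)\mid A]\big|\le2\,\mathbb E|g(U)-g(A/K)|\to0.
$$

Conditional expectation is an $L^1$-contraction, so the left-hand side tends to zero for every $g\in L^1$. Realize all the variables $A$ on one space with the same $U$. Then $c_{A,K}\to r(U)$ almost surely along a subsequence. Since $f$ is lower semicontinuous and has an affine minorant, Fatou's lemma gives $\liminf\mathbb Ef(c_{A,K})\ge\mathbb Ef(r(U))$ along it. The sequence $D^{(K)}_{f,\nu}(\mu)=\mathbb Ef(c_{A,K})$ is nondecreasing and bounded by $D_{f,\nu}(\mu)$, which proves Theorem 2.2. ∎

### B.2 Proof of Theorem 2.3

The constants implied by $\lesssim$ depend only on $\alpha$ and $J$ and, in the upper bound, on $H$. Put

$$
h=K^{-1/2},\qquad\omega=\omega_f,\qquad w(t)=\min\{t-t_-,\ t_+-t\}.
$$

For $\ell\in[h,1]$, let $\tau=\tau_\ell=h^2\ell^{\alpha-2}\le\ell^\alpha$ and

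$$
S_1(\ell)=\frac{h^2}{\ell^2}\,\omega(\ell^\alpha),\qquad S_2(\ell)=\frac h\ell\int_{\{w\le\ell^\alpha\}}\min\{w,\sqrt{\tau w}\}\,\mathrm dm,\qquad S=\sup_{h\le\ell\le1}\big(S_1(\ell)+S_2(\ell)\big).
$$

We first show that $S\asymp\Psi_K(f,\alpha)$. We then bound the worst-case gap above and below by $S$.

#### Reformulating the rate

A finite entropy function is continuous on $J$, so

$$
f(t_0-\eta)-2f(t_0)+f(t_0+\eta)=\int(\eta-|t-t_0|)_+\,\mathrm dm(t),\qquad t_0\pm\eta\in J.\tag{5}
$$

We use the standard inequality $\omega(2\delta)\le4\omega(\delta)$, together with

$$
\tfrac12\,\omega(\delta)\le\sup_E\int_E(\delta\wedge w)\,\mathrm dm\le4\omega(\delta),\qquad\int_{\{w\le\delta\}}w\,\mathrm dm\le8\omega(\delta),\tag{6}
$$

where $E$ ranges over subintervals of $J^\circ$ of length at most $\delta$.

For the first inequality in (6), note that when $\eta\le\delta$ the integrand in (5) is at most $\delta\wedge w$ and vanishes outside two such intervals. For the second, apply (5) on the interval $J\cap(\overline E+[-\delta,\delta])$. Its half-length is at most $2\delta$, and the integrand is at least $\delta\wedge w$ on $E$. The third follows from the second.

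**Lemma B.1.** *We have $S\asymp\Psi_K(f,\alpha)$, with absolute constants.*

*Proof.* Let $P(\ell)$ be the integral in (3). For $\ell<h$ we have $P(\ell)\le\omega(h^\alpha)=S_1(h)$. Now let $\ell\ge h$. Substituting $v=hy/\ell$ gives

$$
P(\ell)=\frac h\ell\int_0^{\ell/h}\frac{\omega(\tau y^2)}{1+y^2}\,\mathrm dy.
$$

For $\delta\le\ell^\alpha$, splitting the integral over $E$ in (6) at $w=\ell^\alpha$ gives

$$
\omega(\delta)\le2\int_{\{w\le\ell^\alpha\}}(\delta\wedge w)\,\mathrm dm+8\,\delta\ell^{-\alpha}\omega(\ell^\alpha).
$$

Since $\int_0^\infty\frac{w\wedge\tau y^2}{1+y^2}\,\mathrm dy\le2\min\{w,\sqrt{\tau w}\}$, it follows that $P\le4S_2+8S_1$.

Conversely, restricting (3) to $v\in[\frac12,1]$ gives $P\gtrsim S_1$. By (6), we also have $\omega(\tau y^2)\gtrsim\int_{\{w\le4\tau y^2\}}w\,\mathrm dm$. For a level with $w\le\ell^\alpha$, put $y_0=\max\{1,\sqrt{w/\tau}\}\le\ell/h$. Every $y\in[y_0/2,y_0]$ satisfies $w\le4\tau y^2$, and

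$$
w\int_{y_0/2}^{y_0}\frac{\mathrm dy}{1+y^2}\ge\frac w{4y_0}=\frac14\min\{w,\sqrt{\tau w}\}.
$$

Tonelli's theorem now gives $P\gtrsim S_2$. ∎

#### The upper bound

Let $r\in\mathcal H^\alpha(H,J)$ and $\rho(x)=r(\sin^2x)$. By the chain rule, $\rho\colon\mathbb R\to J$ satisfies (2) on $\mathbb R$ with a constant $H'=H'(\alpha,H)$.

Let $X,Y$ be as in Lemma A.1(1), so that $r(U)=\rho(X)$, and put $\Lambda=1+|X-Y|/h$. That lemma gives $\mathbb E[\Lambda^{\alpha+2}\mid X]\lesssim1$. The density $\sin2x$ of $X$ is at most $1$. Hence, for every $z\in\mathbb R$,

$$
\mathbb E\big[\Lambda^\alpha\mathbf 1_{\{|X-z|\le2\Lambda h\}}\big]\le\mathbb E\,\frac{5\Lambda^{\alpha+2}}{1+|X-z|^2/h^2}\lesssim h.\tag{7}
$$

Define $\delta(z)=h^\alpha+\sum_{j=1}^kh^j|\rho^{(j)}(z)|$. Taylor's theorem gives

$$
|\rho(x)-\rho(z)|\lesssim\lambda^\alpha\delta(z)\qquad\text{if }|x-z|\le\lambda h\text{ and }\lambda\ge1.\tag{8}
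$$

Together with the equivalence of norms on polynomials of degree at most $k$, it also gives

$$
\delta(z)\lesssim h^\alpha+\sup_{|y-z|\le h}|\rho(y)-\rho(z)|.\tag{9}
$$

**Step 1: localizing the loss at a level.** We always have $G_K(t)\le w(t)$. By (6), the levels with $w(t)\le h^\alpha$ therefore contribute at most $8S_1(h)$ to $\Delta_K$.

Fix $t$ with $w(t)>h^\alpha$. We assume $w(t)=t-t_-$, the other case being symmetric. The event $B=\{\rho\le t\text{ on }[Y-h,Y+h]\}$ depends only on $A$. Choosing one term of each minimum in $G_K$ according to $B$ gives

$$
G_K(t)\le\mathbb E\,\xi,\qquad\xi=(\rho(X)-t)_+\mathbf 1_B+(t-\rho(X))_+\mathbf 1_{B^c}.
$$

If $\xi>0$, the intermediate value theorem provides $z\in[-1,3]$ with $\rho(z)=t$ and $|X-z|\le\Lambda h$. We claim that

$$
\xi\lesssim\Lambda^\alpha\min\{w(t),\delta(z)\}.\tag{10}
$$

The bound by $\Lambda^\alpha\delta(z)$ follows from (8). On $B^c$ we have $\xi\le w(t)$. On $B$, the function $\rho$ maps $[Y-h,Y+h]$ into $[t_-,t]$, so $\delta(Y)\lesssim w(t)$ by (9). Then (8) gives $\xi\le\rho(X)-\rho(Y)\lesssim\Lambda^\alpha w(t)$, which proves the claim.

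**Step 2: an adapted covering.** We use intervals adapted to the size of the derivatives, an idea that goes back to Fefferman and Phong (1978). Define

$$
\ell(x)=\max\Big\{h,\ \max_{1\le j\le k}\big(|\rho^{(j)}(x)|/H'\big)^{1/(\alpha-j)}\Big\}\in[h,1],
$$

with $\ell(x)=h$ if $k=0$. Fix $c_1\in(0,\frac12]$ with $(k+1)(2c_1)^{\alpha-k}\le\frac12$. For $\ell=\ell(x)$, Taylor's theorem gives

$$
|\rho^{(j)}(y)-\rho^{(j)}(x)|\le\tfrac12H'\ell^{\alpha-j},\qquad|y-x|\le2c_1\ell,\quad0\le j\le k.\tag{11}
$$

The intervals $(x-c_1\ell(x),x+c_1\ell(x))$, $x\in[-1,3]$, cover $[-1,3]$. Choose a minimal finite subcover $\mathcal W$. No point lies in three of its members, so their scales $\ell_W$ satisfy $\sum_{W\in\mathcal W}\ell_W\lesssim1$. By (11), $\rho(W)$ is an interval of length at most $H'\ell_W^\alpha$.

**Step 3: level crossings in one interval.** Fix $W\in\mathcal W$ with center $x$ and scale $\ell$. We claim that $\{z\in W:\rho(z)=t\}$ is covered by $k+1$ intervals of radius $h$, and that each of its points satisfies

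$$
\min\{w(t),\delta(z)\}\lesssim q_\ell(t):=\min\big\{w(t),\ \sqrt{\tau w(t)},\ \sqrt{\tau\ell^\alpha}\big\}.\tag{12}
$$

If $\ell=h$, then $W$ itself has radius at most $h$, and $\delta(z)\lesssim h^\alpha=\tau$. Both claims follow.

Suppose $\ell>h$. Then $k\ge1$, and $|\rho^{(j)}(x)|=H'\ell^{\alpha-j}$ for some $1\le j\le k$. By (11), $|\rho^{(j)}|\ge\frac12H'\ell^{\alpha-j}$ on the concentric interval $2W$ of twice the length. By Rolle's theorem, $\rho=t$ has at most $k$ solutions in $W$.

Moreover, (11) gives $\delta(z)\lesssim h\ell^{\alpha-1}=\sqrt{\tau\ell^\alpha}$. This proves (12) if $w(t)<\tau$ or $w(t)>\ell^\alpha$. It remains to show that $\delta(z)\lesssim\sqrt{\tau w(t)}$ when $\tau\le w(t)\le\ell^\alpha$.

- If $k=1$, then $\rho$ is monotone on $2W$ with $|\rho'|\gtrsim\ell^{\alpha-1}$. Since $\rho(z\pm c_1\ell)\in J$, we get $w(t)\gtrsim\ell^\alpha$, which suffices.
- If $k\ge2$, we argue as in Glaeser (1963). By (11), $|\rho''|\lesssim\ell^{\alpha-2}$ on $2W$. Move from $z$ by the distance $s=c_1\sqrt{w(t)\ell^{2-\alpha}}\le c_1\ell$, in the direction in which the tangent of $\rho$ approaches the nearer endpoint of $J$. Since $\rho$ stays in $J$,
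$$
s|\rho'(z)|\lesssim w(t)+\ell^{\alpha-2}s^2\lesssim w(t).
$$
Thus $h|\rho'(z)|\lesssim\sqrt{\tau w(t)}$. All other terms of $\delta(z)$ are $\lesssim\tau\le\sqrt{\tau w(t)}$.

**Step 4: summation.** Combine (10) and (12), and apply (7) at the centers of the intervals of radius $h$ from Step 3. This gives

$$
G_K(t)\lesssim h\sum_{W\in\mathcal W}q_{\ell_W}(t)\,\mathbf 1_{\rho(W)}(t)\qquad\text{if }w(t)>h^\alpha.
$$

For $\ell=\ell_W$, splitting at $w=\ell^\alpha$ and using (6) yields

$$
h\int_{\rho(W)}q_\ell\,\mathrm dm\le\ell\,S_2(\ell)+\frac{h^2}\ell\int_{\rho(W)}(\ell^\alpha\wedge w)\,\mathrm dm\lesssim\ell\big(S_2(\ell)+S_1(\ell)\big).
$$

Since $\sum_W\ell_W\lesssim1$, Lemma 2.1 gives $\Delta_K(f,r)\lesssim S$. With Lemma B.1, this is the upper bound.

#### The lower bound

Let $M=M_K$ be the supremum in the theorem. Fix $\varepsilon=\varepsilon(J)\in(0,\frac18]$ so small that $1\pm2\varepsilon|J|/(1-2\varepsilon)\in J$, and put $K_0=\lceil4/\varepsilon^2\rceil$. For $K<K_0$ we have $M_K\ge M_{K_0}$ and $\Psi_{K_0}\ge\Psi_K/K_0$. We may therefore assume $K\ge K_0$. Fix $\ell\in[h,1]$.

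**Step 1: periodic test densities.** Let $\phi\colon\mathbb R\to J$ be $1$-periodic with $\|\phi^{(j)}\|_\infty\le C_\alpha\ell^\alpha$ for $1\le j\le k+1$. Here $C_\alpha$ is chosen large enough for the two families below. Fix a smooth cutoff $\chi\colon[0,1]\to[0,1]$ that equals $1$ on $I=[\frac12,\frac12+\varepsilon]$ and has integral at most $2\varepsilon$. Set

$$
r(u)=\chi(u)\,\phi\Big(\frac{u-1/2}{\varepsilon\ell}\Big)+(1-\chi(u))\,\kappa,
$$

where the constant $\kappa$ is determined by $\int r=1$. The choice of $\varepsilon$ ensures $\kappa\in J$.

The derivatives of $r$ up to order $k$ are $\lesssim1$. The $k$-th derivative of the rescaled profile has increments $\lesssim\ell^{\alpha-k}\min\{1,|u-v|/\ell\}\le|u-v|^{\alpha-k}$. Hence $r\in\mathcal H^\alpha(H_0,J)$ for some $H_0=H_0(\alpha,J)$, and $\int G_K\,\mathrm dm\le M$.

We claim that, for every $t$ and every interval $V\subset[0,1]$ of length at most $h/\ell$,

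$$
G_K(t)\gtrsim\min\Big\{\int_V(\phi-t)_+,\ \int_V(t-\phi)_+\Big\}.\tag{13}
$$

By enlarging $V$, we may assume that its length is $h/\ell$. The interval $I$ contains at least $1/(2\ell)$ full periods, each with a copy of $V$ of length $\varepsilon h$. Each copy has at least $\varepsilon/(2h)$ points $n/K$ in its interior. For each such $n$, Lemma A.1(2) shows that the $n$-th summand of $G_K(t)$ is at least $c_0h\cdot\varepsilon\ell$ times the minimum in (13). Summing over these $n$ proves the claim.

**Step 2: $S_1(\ell)\lesssim M$.** Let $\phi_0\in C^{k+1}(\mathbb R)$ be the even, $1$-periodic function that equals $0$ on $[0,\frac18]$, equals $1$ on $[\frac38,\frac12]$, and has derivative proportional to $((y-\frac18)(\frac38-y))^{k+1}$ in between. On $[0,\frac12]$, the derivative increases up to $\frac14$ and decreases afterwards. Therefore $\phi_0'\ge\min\{\phi_0,1-\phi_0\}$ there.

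Let $y_0\in(\frac18,\frac38)$ and $\zeta=\min\{\phi_0(y_0),1-\phi_0(y_0)\}$. As long as $|\phi_0-\phi_0(y_0)|\le\zeta/2$, we have $\phi_0'\ge\zeta/2$. Hence

$$
|\phi_0(y_0+s)-\phi_0(y_0)|\ge\zeta|s|/2\qquad\text{for }|s|\le\tfrac18.
$$

Given $0<\eta\le\ell^\alpha$ with $t_0\pm\eta\in J$, take $\phi=t_0-\eta+2\eta\phi_0$. For $|t-t_0|<\eta$, choose $y_0\in(\frac18,\frac38)$ with $\phi(y_0)=t$, so that $2\eta\zeta=\eta-|t-t_0|$. Applying (13) with $V=[y_0-\frac h{8\ell},y_0+\frac h{8\ell}]$ gives

$$
G_K(t)\gtrsim(h/\ell)^2\,(\eta-|t-t_0|)_+.
$$

Integrate against $m$, use (5), and take the supremum over $t_0$ and $\eta$. This gives $S_1(\ell)\lesssim M$.

**Step 3: $S_2(\ell)\lesssim M$.** Let $\beta=1\wedge|J|$ and $\phi(y)=t_-+\beta\ell^\alpha\sin^2(\pi y)$. Consider a level $t=t_-+x$ with $2^{-\alpha}\tau\le x\le\beta\ell^\alpha/2$, so that $w(t)=x$. It is attained at a point $y_0\in(0,\frac14]$ with

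$$
y_0\asymp\sqrt{x/\ell^\alpha}\gtrsim h/\ell.
$$

On $[y_0/2,3y_0/2]$ we have $\phi'\asymp\ell^\alpha y_0$. Applying (13) to the interval centered at $y_0$ of length $y_0\wedge(h/\ell)$ gives

$$
G_K(t)\gtrsim\ell^\alpha y_0\,(h/\ell)^2\asymp\frac h\ell\sqrt{\tau w(t)}.
$$

The reflected profile $t_-+t_+-\phi$ gives the same bound near $t_+$. On the levels with $\beta\ell^\alpha/2<w\le\ell^\alpha$, we have $\frac h\ell\sqrt{\tau w}\lesssim(h/\ell)^2w$, and the integral of the latter is $\lesssim S_1(\ell)\lesssim M$ by (6). Altogether, for every $\ell\in[h,1]$,

$$
\int_{\{2^{-\alpha}\tau_\ell\le w\le\ell^\alpha\}}\sqrt{\tau_\ell w}\,\mathrm dm\lesssim\frac\ell h\,M.\tag{14}
$$

It remains to treat the levels with $w<2^{-\alpha}\tau_\ell$. Those with $w\le h^\alpha$ contribute at most $8S_1(h)\lesssim M$ to $S_2(\ell)$. If $\alpha\le2$, there are no others, since $\tau_\ell\le h^\alpha$.

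If $\alpha>2$, consider the scales $\ell_i=2^{-i}\ell$, $i\ge0$, that are at least $h$. The intervals $[2^{-\alpha}\tau_{\ell_i},\tau_{\ell_i}]$ cover $[h^\alpha,\tau_\ell]$, and $w\le\sqrt{\tau_{\ell_i}w}$ on the $i$-th of them. By (14),

$$
\frac h\ell\int_{\{h^\alpha\le w\le\tau_\ell\}}w\,\mathrm dm\lesssim M\sum_i\frac{\ell_i}\ell\le2M.
$$

Thus $S\lesssim M$, and Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 2.6

The first lemma is the rotation-invariant case of Berman's inequality (Remark 2.7). We include a short real-variable proof. Its first half is the usual transport argument with a Bregman cost (Bobkov and Ledoux, 2000; Cordero-Erausquin, 2017).

**Lemma B.2.** *Let $g$ be locally absolutely continuous on $(0,1)$ and bounded below. Then, for $K\ge0$,*

$$
\frac1{K+1}\sum_{n=0}^K\log\int e^g\,\mathrm d\pi_{n,K}\le\int_0^1g\,\mathrm du+\frac1{2K+4}\int_0^1u(1-u)\,g'(u)^2\,\mathrm du.
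$$

*Proof.* By truncation and monotone convergence, we may assume that $g$ is bounded. Under the substitution $u=\varsigma(x)=e^x/(1+e^x)$, the law $\pi_{n,K}$ becomes $e^{-V(x)}\mathrm dx$, where

$$
V(x)=(K+2)\log(1+e^x)-(n+1)x+\text{const}.
$$

Let $Z=\int e^g\,\mathrm d\pi_{n,K}$, and let $T$ be the increasing $C^1$ map that transports $e^{-V}$ to $e^{g\circ\varsigma-V}/Z$. These densities are within constant factors of each other, and their tails are comparable to exponentials. Hence $T(x)-x$ is bounded. The change-of-variables formula gives

$$
\log Z=g(\varsigma(T))-V(T)+V+\log T'.
$$

Since $V'$ is bounded, so is $T'$. Integration by parts gives $\int(T'-1)e^{-V}=\int(T-x)V'e^{-V}$. Using $\log T'\le T'-1$, we obtain

$$
\log Z\le\int\Big[g(\varsigma(T))-\big(V(T)-V-V'\cdot(T-x)\big)\Big]e^{-V}\,\mathrm dx.\tag{15}
$$

With $u=\varsigma(x)$ and $v=\varsigma(T(x))$, the expression in square brackets equals

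$$
g(u)+\int_u^v\Big(g'(y)-(K+2)\frac{y-u}{y(1-y)}\Big)\mathrm dy.
$$

This is at most $g(u)+\Gamma(u)$, where

$$
\Gamma(u)=\int_0^1\Big(\operatorname{sgn}(y-u)\,g'(y)-(K+2)\frac{|y-u|}{y(1-y)}\Big)_+\mathrm dy
$$

does not depend on $n$. The average of the laws $\pi_{n,K}$ is Lebesgue measure. Averaging (15) over $n$ therefore bounds the left-hand side of the lemma by $\int g+\int\Gamma$. For fixed $y$, only the points $u$ on one side of $y$ contribute to $\int\Gamma$. Hence

$$
\int_0^1\Gamma\le\int_0^1\!\!\int_0^\infty\Big(|g'(y)|-\frac{(K+2)s}{y(1-y)}\Big)_+\mathrm ds\,\mathrm dy=\int_0^1\frac{y(1-y)\,g'(y)^2}{2K+4}\,\mathrm dy.\qquad∎
$$

**Lemma B.3.** *Let $f\in C^2((0,\infty))$ be an entropy function, and let the density $r$ be differentiable almost everywhere. Then*

$$
\liminf_{K\to\infty}K\Delta_K(f,r)\ge\frac12\int_{\{r>0\}}u(1-u)\,f''(r)\,(r')^2\,\mathrm du.
$$

*Proof.* For $u\in(0,1)$, let $V_K$ be as in Lemma A.1(3). Put $c=\mathbb E\,r(V_K)$ and

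$$
B_K(u)=f(r(V_K))-f(c)-f'(c)\,(r(V_K)-c)\ge0.
$$

Then $\Delta_K=\int_0^1\mathbb EB_K(u)\,\mathrm du$.

Suppose that $r$ is positive and differentiable at $u$. Expand $r$ to first order near $u$, and use its integrability away from $u$. Lemma A.1(3) then gives $c=r(u)+o(K^{-1/2})$. Consequently, $\sqrt K\,(r(V_K)-c)$ converges in law to $r'(u)\sqrt{u(1-u)}\,N$, with $N$ standard normal. By Taylor's theorem, $KB_K(u)$ converges in law to $\frac12u(1-u)f''(r(u))\,r'(u)^2N^2$. Apply Fatou's lemma, first to the expectation and then to the integral over $u$. ∎

**Step 1: the upper bound.** Let $f\in\mathcal F$, and let $r\ge0$ be integrable, locally absolutely continuous and not identically zero. For $s>0$, apply Lemma B.2 to $g=\log(r+s)$. By Lemma 2.1 for the generator $-\log\frac{t+s}{1+s}$, the result reads

$$
\int_0^\infty\frac{G_K(t)}{(t+s)^2}\,\mathrm dt\le\frac1{2K+4}\int_{\{r>0\}}u(1-u)\frac{(r')^2}{(r+s)^2}\,\mathrm du.
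$$

Here we used that $r'=0$ almost everywhere on $\{r=0\}$. Monotone convergence extends the inequality to $s=0$. Multiplying by $s^2$ and letting $s\to\infty$ gives it for the constant weight $1$. Combining these inequalities as in (4), we obtain

$$
\Delta_K(f,r)\le\frac{\mathcal I_f(r)}{2K+4}.\tag{16}
$$

If $r$ has no locally absolutely continuous version, (16) is trivial.

**Step 2: the converse.** Let $L=\liminf K\Delta_K$. In view of (16), the main identity follows once we show that $\mathcal I_f(r)\le2L$. We may assume $L<\infty$. By (4),

$$
f''(t)\ge f''(1)\,(1+t)^{-2}.\tag{17}
$$

Fix an integer $R\ge1$ and put $g=r\wedge R$. We have $G_K(t;r)\ge G_K(t;g)$ for $t<R$, and $G_K(t;g)=0$ for $t\ge R$. Lemma 2.1, applied to $f$ and to a quadratic generator, gives

$$
\Delta_K(f,r)\ge\frac{f''(1)}{2(1+R)^2}\,\mathbb E\operatorname{Var}(g(U)\mid A).
$$

Since $K(1-\lambda_{j,K})\to j(j+1)$, Lemma A.1(4) and Fatou's lemma yield $\sum_jj(j+1)\langle g,L_j\rangle^2<\infty$. The Legendre series of $g$ thus converges in the Sobolev space $H^1$ on each compact subinterval of $(0,1)$.

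Every truncation $r\wedge R$ therefore has a locally absolutely continuous version. These versions define a continuous version of $r$ with values in $[0,\infty]$, which is finite and differentiable almost everywhere. Lemma B.3 gives

$$
\int_{\{0<r<\infty\}}u(1-u)\,f''(r)\,(r')^2\,\mathrm du\le2L.
$$

By (17), the derivatives of $\log(1+r\wedge R)$ are bounded in $L^2$ on compact subintervals, uniformly in $R$. These functions are nonnegative and have integral at most $1$, so they are locally bounded, uniformly in $R$. Hence $r$ coincides locally with one of its truncations. It is thus locally absolutely continuous, and $\mathcal I_f(r)\le2L$.

**Step 3: optimality for fixed $K$.** Take $r=1+\epsilon L_1$ and let $\epsilon\to0$. By Taylor's theorem and Lemma A.1(4),

$$
\Delta_K\sim\tfrac12f''(1)\,\epsilon^2(1-\lambda_{1,K})=\frac{f''(1)\,\epsilon^2}{K+2},\qquad\mathcal I_f(r)\sim2f''(1)\,\epsilon^2.
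$$

The ratio of the two sides of (16) therefore tends to $1$.

**Step 4: dominated generators.** Let $f$ and $F$ be as in the last assertion, and let $\tilde f$ be an entropy function with $\tilde f''=(F''-f'')_+$. Since $r$ is continuous on $(0,1)$, its range is an interval, and $G_K$ vanishes outside it. Hence

$$
\Delta_K(f,r)+\Delta_K(\tilde f,r)=\Delta_K(F,r),\qquad\mathcal I_f(r)+\mathcal I_{\tilde f}(r)=\mathcal I_F(r)<\infty.
$$

Applying (16) to $F$ and Lemma B.3 to $\tilde f$ gives $\limsup K\Delta_K(f,r)\le\frac12\mathcal I_f(r)$. Lemma B.3 applied to $f$ gives the matching lower bound. ∎
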